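# The Price of a Sampled Minimum: Tight Horizon Exponents for Conservative Bellman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning often builds a conservative target from a few sampled next states. MICRO, for example, takes the lowest value among $N$ states, one drawn from each member of a model ensemble. We determine the statistical cost of such targets in tabular problems with $S$ states, effective horizon $H$ and unknown single-policy concentrability $C^\star$. The minimax sample complexity is known to be $H^3$, in units of $SC^\star/\varepsilon^2$. For $2\le N\le H$, we prove that the optimally tuned sampled minimum costs $H^{7/2}\sqrt N$, so a larger ensemble is worse. The Wasserstein operator that it replaces costs $H^4$ under the discrete metric. The best nonnegative penalty computed from $N$ draws costs $H^{7/2}/\sqrt N$, and the best penalty of either sign costs $H^3+H^{7/2}/N$. For polynomially small failure probability, the upper and lower bounds agree up to absolute constants. In particular, the minimum of two draws has the optimal horizon exponent among all targets that use a bounded number of draws.

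## 1 Introduction

Offline reinforcement learning (RL) must choose a policy from data that may cover only part of the state–action space. The usual remedy is to subtract a penalty from each Bellman backup. A penalty based on the standard deviation of the next-state value yields an $\varepsilon$-optimal policy from $\widetilde O(H^3SC^\star/\varepsilon^2)$ transitions. This rate is minimax optimal, and the algorithm does not need to know $C^\star$ [Li et al., 2024].

Algorithms for continuous control commonly work with a handful of model samples instead. MICRO [Liu et al., 2024] starts from a robust Bellman operator over a Wasserstein ball. To make it computable, it draws one next state from each of $N$ models and penalizes the gap between the average value and the lowest value. This step is presented as an approximation, whose weakness is that $N$ states cover too little of the uncertainty set. One would then expect the approximation to lose something, and to lose less as $N$ grows. *How much data does the sampled minimum cost, and could any other use of $N$ sampled states cost less?*

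Table 1 gives the answer. Our contributions are as follows.

- We determine the sample complexity of the sampled minimum for every ensemble size up to $H$. Small ensembles beat the Wasserstein ball of the discrete metric, and the advantage disappears as $N$ approaches $H$.
- We prove lower bounds for every admissible target computed from $N$ sampled next states. They exceed the minimax bound by a power of $H$.
- We construct targets that attain these bounds. Minimax optimality takes order $H$ draws per backup with a nonnegative penalty, and order $\sqrt H$ draws in general.

| Penalty | Factor multiplying $SC^\star/\varepsilon^2$ |
|---|---|
| Wasserstein ball, discrete metric | $H^4$ |
| Sampled minimum over $N$ models | $H^{7/2}\sqrt N$ |
| Best nonnegative function of $N$ draws | $H^{7/2}/\sqrt N$ |
| Best function of $N$ draws | $H^3+H^{7/2}/N$ |
| Unrestricted [Li et al., 2024] | $H^3$ |

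*Table 1: Tight rates for $2\le N\le H$, with logarithms omitted. Every class may add a count-based reward penalty.*

## 2 Related Work

**Tabular offline RL:** Rashidinejad et al. [2021] and Li et al. [2024] established the minimax rate; see also Chen et al. [2026]. Their lower bounds apply to all algorithms, so they cannot separate one penalty from another. In online RL, Lee and Oh [2025] attain the minimax rate without estimating variances, using an inverse-count bonus tuned to the number of episodes or the target accuracy. In our setting the attainable accuracy depends on the unknown coverage.

**Robust operators:** Panaganti et al. [2023] prove an $H^4$ upper bound for several uncertainty sets, including the discrete-metric Wasserstein ball. They suggest that a variance-based analysis could improve it. Wang et al. [2024] reach $H^3$ asymptotically with a $\chi^2$ ball, whose backup uses the whole estimated distribution. The guarantee of Liu et al. [2024] for MICRO has a model-error term of order $H^2/\sqrt n$ and also depends on the coverage of the learned policy.

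**Sampled risk measures:** The expected minimum of independent copies is the MINVAR functional of Cherny and Madan [2009]. Rigter et al. [2023] use risk aversion as a source of offline pessimism. Levy et al. [2020] bound the mini-batch bias of a fixed robust objective. Duan et al. [2021] separate single from double sampling in Bellman error minimization.

**This work:** We optimize over all targets built from $N$ draws and measure the quality of the resulting policy. We know of no earlier bound of this kind. The upper bound uses the leave-one-out and total-variance methods of Agarwal et al. [2020], Azar et al. [2013] and Li et al. [2024]. The link between unbiased estimation and polynomials is due to Halmos [1946], and polynomial approximation is an established tool for nonsmooth functionals [Cai and Low, 2011]. The main new step is Lemma 2, which converts a guarantee on the policy into two-sided bounds on the penalty.

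## 3 Preliminaries

**Markov decision process:** An MDP $(\mathcal S,\mathcal A,r,T,\mu_0,\gamma)$ has $S$ states, $A$ actions, known rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. We write $z=(s,a)$ and $T_z=T(\cdot\mid z)$. A policy $\pi$ has return $J(\pi)$ and normalized discounted occupancy $d^\pi$. For $P\in\Delta(\mathcal S)$ and $V\in[0,H]^{\mathcal S}$, let $PV$ and $\sigma(P,V)$ be the mean and standard deviation of $V$ under $P$.

**Offline data:** As in Zurek et al. [2025], a count table $(n(z))_z$ with total $n$ is fixed in advance. The data consist of $n(z)$ independent draws from each $T_z$, with empirical law $\widehat T_z$. Coverage is measured by

$$
C(\pi)=\max_z\frac{n\,d^\pi(z)}{n(z)},\qquad \chi(\pi)=\sum_z\frac{d^\pi(z)}{\max\{n(z),1\}},
$$

where $0/0=0$. For deterministic $\pi$ we have $\chi(\pi)\le SC(\pi)/n$.

**Conventions:** Throughout, $S\ge3$, $A\ge2$, $H\ge16$, $2\le N\le H$ and $0<\delta\le1/10$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

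## 4 Problem Formulation

**Definition 1 (Penalty rule).** A rule assigns a function $F_z(P,V)$ to each visited pair $z$. The assignment may depend on $S,A,\gamma,\delta$ and the entire count table. With $V_Q(s)=\max_aQ(s,a)$, its operator is

$$
\mathcal TQ(z)=\operatorname{clip}_{[0,H]}\Big[r(z)+\gamma\big(\widehat T_zV_Q-F_z(\widehat T_z,V_Q)\big)\Big],
$$

and $\mathcal TQ(z)=0$ at unvisited pairs.

**Assumption 1 (Admissibility).**

- **(A1)** The map $V\mapsto PV-F_z(P,V)$ is nondecreasing and 1-Lipschitz in the supremum norm.
- **(A2)** Let $\omega(n)$ be the supremum of $|F_z(P,V)|$ over all $P,V$, all tables of total $n$, and all pairs with $n(z)\ge n/(2S)$. Then $\omega(n)\to0$.
- **(A3)** The rule commutes with relabeling of the states.

By (A1), $\mathcal T$ is a $\gamma$-contraction. Let $\widehat Q$ be its fixed point, $\widehat V=V_{\widehat Q}$, and $\pi^\dagger$ any deterministic greedy policy. Condition (A2) says that the backup approaches the standard one where data are abundant.

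An *ensemble* is a map from $P$ to distributions $P_1,\dots,P_N$ whose average is $P$. We require it to commute with relabeling, and the members may all equal $P$. The expectation of MICRO's penalty is

$$
f_N(P,V)=PV-\mathbb E\min_{i\le N}V(s_i),\qquad s_i\sim P_i\ \text{independent}.
$$

**Definition 2 (Four classes).** Each class below consists of the admissible rules of the stated form. The coefficients $b_z,\beta_z\ge0$ and $\lambda_z\in[0,1]$ may depend on the count table. In the last two rows the draws are i.i.d. from $P$. The number $R$ will determine the rate.

| Class | $F_z(P,V)$ | $R$ |
|---|---|---|
| $\mathsf W$ | $b_z+PV-\min\{\tilde PV:\mathrm{TV}(\tilde P,P)\le\lambda_z\}$ | $H^{-1/2}$ |
| $\mathsf M_N$ | $b_z+\beta_zf_N(P,V)$, for any fixed ensemble | $N^{-1/2}$ |
| $\mathsf P_N$ | $\mathbb E\,\varphi_z(V;s_1,\dots,s_N)$, with $\varphi_z\ge0$ | $\sqrt{N/2}$ |
| $\mathsf U_N$ | $\mathbb E\,\varphi_z(V;s_1,\dots,s_N)$, with $\varphi_z$ real | $\min\{N/2,\sqrt H\}$ |

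Under the discrete metric, Wasserstein balls of every finite order are total variation balls, which explains $\mathsf W$. The function $\varphi_z$ may inspect all of $V$. It may, for instance, minimize $V$ over a neighborhood of a sampled state, as in MICRO's intermediate operator.

**Definition 3 (Performance constant).** A rule *achieves* $K$ if, for every MDP, count table and deterministic optimal policy $\pi^\star$, with probability at least $1-\delta$,

$$
J(\pi^\star)-J(\pi^\dagger)\le K\sqrt{SC(\pi^\star)/n}.\tag{1}
$$

For a class $\mathsf C$, let $K(\mathsf C)$ be the infimum of the constants achieved by its rules.

With $C^\star=C(\pi^\star)$, inequality (1) corresponds to sample complexity $K^2SC^\star/\varepsilon^2$. Our task is to determine $K(\mathsf C)^2$.

## 5 Methodology

### 5.1 Reformulation for Sampled Penalties

We first compare the sampled minimum with the standard deviation. Write $\sigma=\sigma(P,V)$.

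**Proposition 1.** *Let $u(t)=P(V>t)$. For every ensemble,*

$$
\frac{\sigma^2}{H}\le\int_0^H\big(u(t)-u(t)^N\big)\,dt\le f_N(P,V)\le\sqrt N\,\sigma.
$$

The proof is in Appendix A.1. The sampled minimum therefore responds to transition noise even when all members agree. Its response can be quadratic in $\sigma$, whereas estimation error is linear in $\sigma$. The next definition measures how small a standard deviation a penalty can follow.

**Definition 4 (Resolution).** A function $D(P,V)$ is a *deviation of resolution* $\rho>0$ if

$$
\tfrac13\min\{\sigma,\rho\sigma^2/H\}\le D(P,V)\le2\sigma,
$$

and the penalty $\beta D$ satisfies (A1) for $0\le\beta\le1/(2\rho)$.

**Proposition 2.** *Each of the following is a deviation of resolution $\rho$.*

*(a) For $\rho\le N^{-1/2}$, the function $\rho f_N$.*

*(b) For $\rho\ge1$ and $k=\lfloor\rho^2\rfloor$, with i.i.d. draws from $P$, the function*

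$$
\mathbb E\Big[\frac1{2k}\sum_{j=1}^k\big(V(s_{2j-1})-V(s_{2j})\big)^2\Big]^{1/2},
$$

*where the root is taken inside the expectation.*

*(c) For $\rho\ge1$ and $k=\lfloor\rho\rfloor$, the function $Hh_k(\sigma^2/H^2)$. Here $h_k$ is the polynomial of degree $k$ defined by*

$$
h_k(\sin^2\theta)=\sum_{j=1}^k\frac{\sin^2(j\theta)}{j^2}.
$$

*(d) For $\rho<1$, any deviation of resolution $1$ multiplied by $\rho$.*

*Constructions (b) and (c) are expectations of functions of $V$ and $2k$ draws.*

The proof is in Appendix A.2. Each of $\mathsf M_N,\mathsf P_N,\mathsf U_N$ thus supplies a deviation $D^\rho$ for every $0<\rho\le R$. Set

$$
L=\log\frac{10SAH}{\delta},\qquad \kappa=\Big(\frac{\sqrt H}{R}\Big)^{1/2}\ge1,\qquad \alpha_z=\sqrt{\frac{2L}{\max\{n(z),1\}}}.
$$

We use the rule

$$
F_z=3\kappa\alpha_zD^{\rho_z}+4\kappa\sqrt H\,\alpha_z+8H\alpha_z^2,\qquad \rho_z=\min\Big\{R,\frac1{6\kappa\alpha_z}\Big\}.\tag{2}
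$$

For $\mathsf W$, the first term is omitted.

### 5.2 Theoretical Analysis

**Theorem 1 (Upper bound).** *For each class in Definition 2, rule (2) belongs to the class. With probability at least $1-\delta$, every policy $\pi$ satisfies*

$$
J(\pi)-J(\pi^\dagger)\lesssim\sqrt{\frac{H^{7/2}L\,\chi(\pi)}{R}}.
$$

The proof is in Appendix A.3. The bound involves only the coverage of the comparator, and it holds for every sample size.

**Theorem 2 (Lower bound).** *If a rule in one of the four classes achieves $K$, then*

$$
K^2+H^3\log S\ \gtrsim\ \frac{H^{7/2}}{R}\log\frac1\delta.
$$

The proof is in Appendix A.4. Since $R\le\sqrt H$, the term $H^3\log S$ can be absorbed when $\delta$ is polynomially small.

**Corollary 1 (Tight rates).** *There is an absolute constant $c_0$ such that, for $\delta\le(SAH)^{-c_0}$, each class satisfies*

$$
K(\mathsf C)^2\asymp\frac{H^{7/2}}{R}\log\frac1\delta.
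$$

To see where the exponent comes from, consider an action observed $m$ times. It stays in place with probability $1-2p$, and otherwise ends in a state of value $0$ or $H$. Measure its penalty in units of $H/\sqrt m$. The penalty must be at least of order $\sqrt p$, or a lucky sample will displace a better, well-covered action. It must be at most of order $KH^{-3/2}\sqrt p$, or the action will be rejected when it is clearly best. Both constraints apply throughout $1/H\le p\le1/4$. A penalty computed from $N$ draws is a polynomial of degree at most $N$ in $p$. On that interval, it can follow $\sqrt p$ only to within a factor of order $(\sqrt H/N)^{1/2}$.

The advantage of $\mathsf U_N$ over $\mathsf P_N$ requires very large sample targets.

**Theorem 3 (Bounded targets).** *For rules in $\mathsf U_N$ with $|\varphi_z|\le W$, where $W\ge1$, Theorem 2 holds with $R=\sqrt{N\log(SHW/\delta)}$.*

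The proof is in Appendix A.5. Our rule in $\mathsf P_N$ has $W\lesssim H^2L$. Hence $H^{7/2}/\sqrt N$ is also the rate for polynomially bounded targets of either sign, up to logarithms.

### 5.3 Practical Implementation

For the sampled minimum, rule (2) amounts to

$$
\beta_z=\min\big\{3(H/N)^{1/4}\alpha_z,\ \tfrac12\big\},\qquad b_z=4H^{3/4}N^{1/4}\alpha_z+8H\alpha_z^2.
$$

Draw one state $s_i$ from each member. An unbiased estimate of the backup before clipping is

$$
r(z)+\gamma\Big[\frac{1-\beta_z}{N}\sum_iV(s_i)+\beta_z\min_iV(s_i)-b_z\Big].
$$

The rule for $\mathsf P_N$ instead penalizes the root mean square of paired differences, as in Proposition 2(b). It needs no more draws or critic evaluations.

## 6 Comparison of Operators

We report no experiments. Corollary 1 answers three design questions in the worst case.

**Q1: Does sampling lose against the exact Wasserstein operator?** Under the discrete metric, it gains a factor of order $\sqrt{H/N}$. No choice of radii, with or without a reward penalty, improves on $H^4$. In the fixed-count model, this rules out the horizon improvement suggested by Panaganti et al. [2023] for their total variation and Wasserstein sets.

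**Q2: How large should the ensemble be?** Two members are optimal up to a constant. More members strengthen the response to rare bad outcomes, which forces $\beta_z$ down. They do not comparably strengthen the response to rare good outcomes, whose frequency the data may overstate.

**Q3: Is there a better use of the draws?** For bounded $N$, no admissible target improves on the exponent $7/2$. For growing $N$, paired differences improve on the minimum by a factor of order $N$.

## 7 Conclusion

The number of next states drawn per backup determines the horizon exponent of a conservative Bellman operator. With a bounded number of draws the best exponent is $7/2$. MICRO's sampled minimum attains it once its coefficient is tuned to the counts and a count-based reward penalty is added. The results concern tabular problems with fixed counts and unknown coverage. Appendix B discusses this scope.

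## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science* 410, 2009.
- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.
- P. Borwein, T. Erdélyi. *Polynomials and Polynomial Inequalities*. Springer, 1995.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 2011.
- Y. Chen, Y. Chi, J. Fan, G. Li, Y. Wei, Y. Yan. Statistical foundations of reinforcement learning: A non-asymptotic perspective. arXiv:2610.41903, 2026.
- A. Cherny, D. Madan. New measures for performance evaluation. *Review of Financial Studies* 22, 2009.
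- Y. Duan, C. Jin, Z. Li. Risk bounds and Rademacher complexity in batch reinforcement learning. ICML, 2021.
- P. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics* 17, 1946.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- D. Levy, Y. Carmon, J. Duchi, A. Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
- G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics* 52, 2024.
- X.-Y. Liu et al. MICRO: Model-based offline reinforcement learning with a conservative Bellman operator. IJCAI, 2024. arXiv:2312.03991.
- K. Panaganti, Z. Xu, D. Kalathil, M. Ghavamzadeh. Bridging distributionally robust learning and offline RL: An approach to mitigate distribution shift and partial data coverage. arXiv:2310.18434, 2023.
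- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao, S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. NeurIPS, 2021.
- M. Rigter, B. Lacerda, N. Hawes. One risk to rule them all: A risk-sensitive perspective on model-based offline reinforcement learning. NeurIPS, 2023.
- Y. Wang, J. Xiong, S. Zou. Achieving the asymptotically optimal sample complexity of offline reinforcement learning: A DRO-based approach. TMLR, 2024.
- M. Zurek, G. Zamir, Y. Chen. Optimal single-policy sample complexity and transient coverage for average-reward offline RL. arXiv:2506.20904, 2025.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Let $u_i(t)=P_i(V>t)$. By independence, $f_N=\int_0^H(u-\prod_iu_i)\,dt$. The $u_i$ average to $u$, so $\prod_iu_i\le u^N\le u^2$. For independent $s,s'\sim P$,

$$
\int_0^Hu(1-u)\,dt=\tfrac12\mathbb E|V(s)-V(s')|\ge\frac{\mathbb E(V(s)-V(s'))^2}{2H}=\frac{\sigma^2}{H}.
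$$

For the upper bound,

$$
f_N=\mathbb E\max_i\big(PV-V(s_i)\big)\le\Big(\sum_i\mathbb E\big(PV-V(s_i)\big)^2\Big)^{1/2}=\sqrt N\sigma.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

**(a)** The bounds follow from Proposition 1. For $\beta\rho\le1/2$, the backup is a convex combination of $PV$ and an expected minimum, so (A1) holds.

**(b)** Let $Y=\sum_j(V(s_{2j-1})-V(s_{2j}))^2/(2H^2)$, so that $D=H\,\mathbb E\sqrt{Y/k}$. The summands are independent and lie in $[0,1]$. Thus $y:=\mathbb EY=k\sigma^2/H^2$ and $\mathbb EY^2\le y^2+y$. Jensen's inequality gives $D\le\sigma$. Hölder's inequality gives

$$
\mathbb E\sqrt Y\ge\frac{y^{3/2}}{\sqrt{y^2+y}}\ge\frac{\min\{y,\sqrt y\}}{\sqrt2}.
$$

Since $k\ge\rho^2/2$, we obtain $D\ge\frac12\min\{\sigma,\rho\sigma^2/H\}$.

The root in (b) is $(2k)^{-1/2}$-Lipschitz in each sampled value, while the sample mean has slope $1/(2k)$. For $\beta\le1/(2\rho)\le(2k)^{-1/2}$, the mean minus $\beta$ times the root is therefore nondecreasing. It also commutes with adding constants, so it is 1-Lipschitz. Taking expectations gives (A1).

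**(c)** Put $x=\sigma^2/H^2=\sin^2\theta$, where $0\le\theta\le\pi/6$ because $\sigma\le H/2$. We have

$$
h_k(x)\le\sum_{j\ge1}\min\{x,j^{-2}\}\le\int_0^\infty\min\{x,t^{-2}\}\,dt=2\sqrt x.
$$

If $j\le x^{-1/2}$, then $j\theta\le\pi/3$, and concavity of the sine gives $\sin^2(j\theta)\ge\frac23j^2x$. At least $\frac12\min\{\rho,x^{-1/2}\}$ indices $j\le k$ qualify. Hence $h_k(x)\ge\frac13\min\{\rho x,\sqrt x\}$.

The derivative of $\sin^2(j\theta)$ with respect to $x$ is $j\sin(2j\theta)/\sin(2\theta)$, of modulus at most $j^2$. So $|h_k'|\le k\le\rho$, and

$$
\frac{\partial D}{\partial V(s)}=\frac{2h_k'(x)P(s)(V(s)-PV)}{H}
$$

has modulus at most $2\rho P(s)$. These derivatives sum to zero. For $\beta\le1/(2\rho)$, the gradient of $PV-\beta D$ is thus a probability vector, which gives (A1).

Finally, $D$ has degree at most $2k$ in $P$. Each monomial is the probability that the first few draws take specified values. Hence $D$ is an expectation over $2k$ draws.

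**(d)** This follows from Definition 4 and $\sigma^2/H\le\sigma$. $\blacksquare$

### A.3 Proof of Theorem 1

Rule (2) satisfies (A1) by the choice of $\rho_z$. Conditions (A2) and (A3) are immediate. We claim that

$$
\alpha_z(\sigma+3)+2H\alpha_z^2\le F_z(P,V)\le6\kappa\alpha_z\sigma+4\kappa\sqrt H\alpha_z+8H\alpha_z^2.\tag{3}
$$

The upper bound follows from $D^{\rho_z}\le2\sigma$. For the lower bound, consider separately whether $\sigma\ge H/(\kappa\rho_z)$. In both cases,

$$
3\kappa D^{\rho_z}\ge\sigma-\frac H{\kappa\rho_z}\ge\sigma-\kappa\sqrt H-6H\alpha_z.
$$

Substituting in (2) proves the claim. For $\mathsf W$ we have $\kappa=\sqrt H$, and (3) follows from $\sigma\le H/2$.

**Lemma 1.** *Write $\widehat\sigma_z=\sigma(\widehat T_z,\widehat V)$ and $\sigma_z=\sigma(T_z,\widehat V)$. With probability at least $1-\delta$, every visited $z$ satisfies*

$$
|(\widehat T_z-T_z)\widehat V|\le\alpha_z(\widehat\sigma_z+3)+2H\alpha_z^2,\qquad \widehat\sigma_z\le2\sigma_z+3+H\alpha_z.
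$$

*Proof.* Fix $z$ and let $k=n(z)$. For $u\in[0,H]$, replace coordinate $z$ of $\mathcal T$ by the constant $u$. Let $V^u$ be the state value of the new fixed point. The family $(V^u)$ is independent of the samples at $z$, and we condition on it. Contraction gives $\|V^u-V^{u'}\|_\infty\le|u-u'|$. Uniqueness of the fixed point gives $\widehat V=V^{\widehat Q(z)}$.

Fix an integer $j\in[0,H]$. We use three estimates.

First, the empirical Bernstein inequality [Audibert et al., 2009, Theorem 1] applies to $k$ i.i.d. variables in $[0,H]$ with empirical standard deviation $\widehat\sigma$. It bounds the error of their mean by $\widehat\sigma\sqrt{2L/k}+3HL/k$, except with probability $3e^{-L}$. Thus

$$
|(\widehat T_z-T_z)V^j|\le\alpha_z\sigma(\widehat T_z,V^j)+2H\alpha_z^2.
$$

Second, the variable $X=(V^j(s')-T_zV^j)^2/H^2$ lies in $[0,1]$, so $\mathbb Ee^X\le e^{2\mathbb EX}$. By Chernoff's bound, except with probability $e^{-L}$,

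$$
\sigma(\widehat T_z,V^j)^2\le2\sigma(T_z,V^j)^2+H^2\alpha_z^2.
$$

Third, let

$$
Z=\int_j^{\min\{j+1,H\}}\big|(\widehat T_z-T_z)\,\partial_uV^u\big|\,du.
$$

Since $\|\partial_uV^u\|_\infty\le1$ almost everywhere, $\mathbb EZ\le k^{-1/2}$, and changing one sample changes $Z$ by at most $2/k$. McDiarmid's inequality gives $Z\le2\alpha_z$, except with probability $e^{-L}$.

A union bound over $z$ and $j$ costs at most $10SAHe^{-L}=\delta$. Now take $j=\lfloor\widehat Q(z)\rfloor$. Replacing $V^j$ by $\widehat V$ changes the estimation error by at most $Z$, and each standard deviation by at most $1$. Both claims follow. $\square$

Work on this event and define $e(z)=r(z)+\gamma T_z\widehat V-\widehat Q(z)$. By (3), the penalty dominates the estimation error. Since $r(z)+\gamma T_z\widehat V\in[0,H]$, we get $0\le e(z)\le2F_z(\widehat T_z,\widehat V)$ at visited pairs. At unvisited pairs, $0\le e(z)\le H\le H\alpha_z^2$. In all cases,

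$$
0\le e(z)\lesssim\kappa\big(\alpha_z\sigma_z+\sqrt H\alpha_z+H\alpha_z^2\big).\tag{4}
$$

Because $e\ge0$, the true value of $\pi^\dagger$ is at least $\widehat V$. Fix $\pi$, write $\mathbb E$ for the average over $z=(s,a)\sim d^\pi$, and put $\bar e=\mathbb Ee(z)$. Unrolling $\widehat V(s)\ge r(z)+\gamma T_z\widehat V-e(z)$ along $\pi$ gives

$$
J(\pi)-J(\pi^\dagger)\le J(\pi)-\mu_0\widehat V\le H\bar e.\tag{5}
$$

To bound the variances, set $U=H-\widehat V$. Since $T_z\widehat V\le\widehat V(s)+e(z)+1$, we have $U(s)^2-(T_zU)^2\le2H(e(z)+1)$. The flow equation for $d^\pi$ gives

$$
\mathbb E\big[T_z(U^2)-U(s)^2\big]=(1-\gamma)\big(\mathbb E\,T_z(U^2)-\mu_0(U^2)\big)\le H.
$$

Adding these bounds yields $\mathbb E\sigma_z^2\le H(3+2\bar e)$.

Let $x=\kappa\sqrt{H\,\mathbb E\alpha_z^2}=\kappa\sqrt{2HL\chi(\pi)}$. The theorem asserts that the loss is $O(Hx)$, which is trivial if $x>1$. If $x\le1$, then (4) and Cauchy–Schwarz give $\bar e\lesssim x(1+\sqrt{\bar e})$. Hence $\bar e\lesssim x$, and (5) completes the proof. $\blacksquare$

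### A.4 Proof of Theorem 2

We may assume $0<K\le H^2/\delta$, since larger $K$ satisfy the claim. Let $\xi$ be defined by $\Pr(\mathcal N(0,1)\ge\xi)=3\delta$, so that $\xi^2\gtrsim\log(1/\delta)$. Put

$$
\Lambda=KH^{-3/2}+\sqrt{\log S}\ge1.
$$

It suffices to prove $\Lambda^2\gtrsim\xi^2\sqrt H/R$.

**The count table.** Name the states $s_+,s_-,x_1,\dots,x_{S-2}$. Set

$$
m=\lceil(SH/\delta)^{14}\rceil,\qquad\eta=H^{-6}.
$$

Each pair $(x_i,1)$ has count $m$, each pair $(s,0)$ has count $M$, and all other pairs have count zero. By (A2), we can choose $M\ge m^2$ with $\omega(n)\le1/m$. Since $M\ge n/(2S)$, every penalty for action $0$ has modulus at most $1/m$.

For $v\in[0,H]$, let $V_v$ equal $H$ at $s_+$, $0$ at $s_-$, and $v$ at every $x_i$. Regard a probability vector $P=(P_+,P_x,P_-)$ as a law on $(s_+,x_i,s_-)$. By (A3),

$$
\psi_v(P)=\sqrt m\,F_{(x_i,1)}(P,V_v)
$$

does not depend on $i$.

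**Lemma 2 (Two-sided bound on the penalty).** *Let an admissible rule achieve $K$. Suppose that $r_0:=v-\gamma PV_v\in[1/4,3/4]$ and $\sigma:=\sigma(P,V_v)\ge1$. Put $\tau=1/(1-\gamma P_x)$. Then there are probability vectors $P',P''$ within $\eta$ of $P$ in the supremum norm such that*

$$
\psi_v(P')\le\frac{4K}{\sqrt{H\tau}}+\sigma\sqrt{2\log(4S)}+2,\qquad \psi_v(P'')\ge\xi\sigma-2.
$$

*Proof.* Note that $1/4\le v\le H-1/4$. For $|t|\le1/4$, define an MDP as follows.

- The initial state is uniform on the $x_i$.
- Action $0$ at state $s$ is a self-loop with reward $V_v(s)/H$.
- Action $1$ at $x_i$ has reward $r_0+t$ and transition law $P$.
- Every other pair has reward $0$ and leads to $s_-$.

Always playing $0$ has value $V_v$. Playing $1$ at the $x_i$ and $0$ elsewhere has value $v+t\tau$ at each $x_i$.

Let $\widehat P_i$ be the empirical law at $(x_i,1)$. Before clipping, the backup of $V_v$ at this pair is $v+\Gamma_i$, where

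$$
\Gamma_i=t+\gamma(\widehat P_i-P)V_v-\gamma\psi_v(\widehat P_i)/\sqrt m.
$$

Let $\nu=H/m$, so that $2\nu\sqrt m\le1/4$. We establish two implications.

*(i) If $\Gamma_i<-2\nu$ for all $i$, then $\pi^\dagger$ plays $1$ at no $x_i$.* One step of value iteration moves $V_v$ by at most $1/m$. Contraction gives $\|\widehat V-V_v\|_\infty\le\nu$. Hence

$$
\widehat Q(x_i,1)\le\max\{0,v+\Gamma_i+\nu\}<v-\nu\le\widehat V(x_i).
$$

*(ii) If $\Gamma_1>2\nu$, then $\pi^\dagger(x_1)\ne0$.* At every state,

$$
|\widehat Q(s,0)-V_v(s)/H-\gamma\widehat V(s)|\le1/m.
$$

Thus $\widehat V\ge V_v-\nu$, and $\pi^\dagger(x_1)=0$ would force $\widehat V(x_1)\le v+\nu$. But (A1) gives $\widehat Q(x_1,1)\ge\min\{H,v+\Gamma_1-\nu\}>v+\nu$.

We will also use Chebyshev's inequality in the form

$$
\Pr(\|\widehat P_i-P\|_\infty>\eta)\le\frac1{m\eta^2}\le\frac\delta S.
$$

*Existence of $P'$.* Take $t=2K/\sqrt{H\tau m}\le1/4$. An optimal policy plays $1$ at the $x_i$ and $0$ elsewhere. Its occupancy at $(x_i,1)$ is $\tau/(H(S-2))$. Since $M\ge SHm$, it satisfies $SC(\pi^\star)/n\le3\tau/(Hm)$. A policy that plays $1$ at no $x_i$ loses at least $t\tau=2K\sqrt{\tau/(Hm)}$, which violates (1). By (i), some $\Gamma_i\ge-2\nu$ with probability at least $1-\delta$.

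Bernstein's inequality and a union bound show that, with probability at least $3/4$, every $i$ satisfies

$$
\sqrt m(\widehat P_i-P)V_v\le\sigma\sqrt{2\log(4S)}+\frac{H\log(4S)}{\sqrt m}\le\sigma\sqrt{2\log(4S)}+1.
$$

With probability at least $1-\delta$, every $\widehat P_i$ is within $\eta$ of $P$. These three events intersect. At a common outcome, take $P'=\widehat P_i$ for an index with $\Gamma_i\ge-2\nu$. Rearranging, with $\gamma\ge1/2$, gives the first bound.

*Existence of $P''$.* Take $t=-2SK/\sqrt M$, so that $\sqrt m|t|\le1/4$. Always playing $0$ is now optimal, and $SC(\pi^\star)/n\le3/M$. Any other action at $x_1$ loses at least $|t|/S=2K/\sqrt M$, which violates (1). By (ii), $\Pr(\Gamma_1>2\nu)\le\delta$.

The third absolute central moment of $V_v$ under $P$ is at most $H\sigma^2$. The Berry–Esseen theorem therefore gives

$$
\Pr\big(\sqrt m(\widehat P_1-P)V_v\ge\xi\sigma\big)\ge3\delta-\frac H{\sigma\sqrt m}\ge2\delta.
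$$

Some outcome in this event also has $\Gamma_1\le2\nu$ and $\|\widehat P_1-P\|_\infty\le\eta$. Taking $P''=\widehat P_1$ gives the second bound. $\square$

**A family of test laws.** Take $v=H/2$, write $\psi=\psi_{H/2}$, and let

$$
P_{p,y}=(p+y,\,1-2p,\,p-y),\qquad(p,y)\in\Omega:=\Big[\frac1H,\frac14\Big]\times\Big[-\frac1{4H},\frac1{4H}\Big].
$$

Here $r_0=\frac12-\gamma yH$, $1/\tau\le3p$, and $\sigma^2=H^2(p/2-y^2)\in[H^2p/4,H^2p/2]$. By Lemma 2, each $P_{p,y}$ is within $\eta$ of laws $P',P''$ with

$$
\psi(P')\lesssim\Lambda H\sqrt p,\qquad\psi(P'')\ge\tfrac12\xi H\sqrt p-2.\tag{6}
$$

Below we omit the subscript $(x_i,1)$ from the coefficients.

**The class $\mathsf W$.** Apply (6) at $(1/H,0)$. Since $P'_x\ge1/2$, the adversary can move mass $\lambda/2$ from $x_i$ to $s_-$. Thus $\psi(P')\ge\sqrt m(b+\lambda H/4)$. On the other hand, $\psi\le\sqrt m(b+\lambda H)$ everywhere. So $\psi\lesssim\Lambda\sqrt H$ everywhere. The second part of (6) at $p=1/4$ gives $\Lambda^2\gtrsim\xi^2H$.

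**The class $\mathsf M_N$.** At $(1/H,0)$, (6) gives $\sqrt m\,b\lesssim\Lambda\sqrt H$.

Next apply (6) at $(q,0)$, where $q=\max\{1/H,1/(4N)\}\le1/N$. Then $1/(8N)\le P'_-\le1/4$. For $0\le t<H/2$, the tail $u(t)=1-P'_-$ satisfies $u-u^N\ge\frac34(1-e^{-1/16})$. Proposition 1 gives $f_N(P',V_{H/2})\gtrsim H$, and hence $\sqrt m\,\beta\lesssim\Lambda/\sqrt N$.

Finally apply Lemma 2 with

$$
p=\tfrac14\sqrt{N/H},\qquad P=(p,0,1-p),\qquad v=\tfrac12+\gamma pH.
$$

Here $r_0=1/2$ and $\sigma\ge H\sqrt p/2\ge1$. Also $f_N(P'',V_v)\le P''V_v\le2pH$. Therefore

$$
\tfrac12\xi H\sqrt p\le2+\sqrt m(b+2\beta pH)\lesssim\Lambda\sqrt H,
$$

which gives $\Lambda^2\gtrsim\xi^2\sqrt{NH}$.

**Reduction to one polynomial.** For rules in $\mathsf U_N\supseteq\mathsf P_N$, the function $\psi(p,y):=\psi(P_{p,y})$ is a polynomial of degree at most $N$. Let $\|\psi\|$ be its maximum modulus on $\Omega$.

Markov's inequality states that a polynomial $g$ of degree at most $N$ on an interval of length $\ell$ satisfies $\|g'\|\le2N^2\|g\|/\ell$ [Borwein and Erdélyi, 1995]. Since $N\le H$, it gives $|\partial_p\psi|+|\partial_y\psi|\le5H^3\|\psi\|$ on $\Omega$.

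Given $(p,y)\in\Omega$, move each coordinate by at most $\eta$ to reach a point whose $\eta$-neighborhood lies in $\Omega$. Apply (6) there. The resulting laws have coordinates in $\Omega$ within $2\eta$ of $(p,y)$. Consequently,

$$
\tfrac14\xi H\sqrt p-2-\frac{\|\psi\|}{H^2}\le\psi(p,y)\le O(\Lambda H\sqrt p)+\frac{\|\psi\|}{H^2}.
$$

Maximizing over $\Omega$ shows that $\|\psi\|\lesssim\Lambda H$. So the polynomial $h(p)=\psi(p,0)/H$ satisfies

$$
|h(p)|\lesssim\Lambda\sqrt p,\qquad h(p)\ge\tfrac14\xi\sqrt p-O(\Lambda/H),\qquad p\in[1/H,1/4].\tag{7}
$$

Taking $p=1/4$ gives $\Lambda\gtrsim\xi$. Moreover, for any $p_*\in[1/H,1/4]$,

$$
h(p_*)\lesssim\Lambda/\sqrt H\quad\Longrightarrow\quad\Lambda^2\gtrsim\xi^2Hp_*.\tag{8}
$$

**The class $\mathsf P_N$.** If $N>H/16$, the bound $\Lambda\gtrsim\xi$ suffices. Otherwise let $q=1/(4N)$ and $p_*=1/\sqrt{NH}$, so that $1/H\le p_*\le q$. Grouping the draws by how many leave $x_i$ gives

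$$
h(p)=\sum_{k=0}^Nc_kp^k(1-2p)^{N-k},\qquad c_k\ge0.
$$

The polynomial $G(p)=\sum_kc_kp^k$ is convex and nondecreasing on $[0,q]$, where $G/2\le h\le G$. Hence

$$
h(p_*)\le G(0)+\frac{p_*}qG(q)\le2h(1/H)+\frac{2p_*}qh(q)\lesssim\frac\Lambda{\sqrt H}.
$$

By (8), $\Lambda^2\gtrsim\xi^2\sqrt{H/N}$.

**The class $\mathsf U_N$.** We need one polynomial estimate.

**Lemma 3.** *Let $g$ have degree at most $d$, where $1\le d\le\sqrt H$. If $|g(p)|\le\sqrt p$ on $[1/H,1/4]$, then $g(p)\le H^{-1/2}+120\,dp$ on that interval.*

*Proof.* Let $\ell=1/4-1/H\ge3/16$ and define

$$
G(t)=\frac{g(1/H+\ell t^2)-g(1/H)}t.
$$

This is an odd polynomial of degree less than $2d$. For $0<|t|\le1$, it satisfies $|G(t)|\le2/(\sqrt H|t|)+1/2$. Let $\|G\|$ be its maximum modulus on $[-1,1]$.

Bernstein's inequality bounds the derivative of a trigonometric polynomial by its degree times its maximum modulus. Applied to $G(\sin\theta)$, which vanishes at $0$, it gives $|G(t)|\le\pi d\|G\||t|$. Unless $G=0$, the maximum is therefore attained at some $|t|\ge1/(\pi d)$. Hence

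$$
\|G\|\le2\pi d/\sqrt H+1/2\le7.
$$

For $p=1/H+\ell t^2$, we conclude that $g(p)-g(1/H)\le7\pi dt^2\le120\,dp$. $\square$

If $N>\sqrt H$, the bound $\Lambda\gtrsim\xi$ suffices. Otherwise take $p_*=1/(N\sqrt H)$. Lemma 3 and (7) give $h(p_*)\lesssim\Lambda/\sqrt H$. By (8), $\Lambda^2\gtrsim\xi^2\sqrt H/N$. $\blacksquare$

### A.5 Proof of Theorem 3

Keep the polynomial $h$ from (7) and substitute $2p=\sin^2\theta$. Boundedness of $\varphi_z$ gives

$$
h=\sum_{k=0}^Nc_k\binom Nk\sin^{2k}\theta\,\cos^{2(N-k)}\theta=\sum_{|j|\le N}a_je^{2ij\theta},\qquad|c_k|\le mW,
$$

with real coefficients $a_j=a_{-j}$.

For complex $\theta$ with imaginary part $\pm y$, we have $|\sin\theta|^2+|\cos\theta|^2=\cosh2y\le e^{2y^2}$. Hence $|h|\le mWe^{2Ny^2}$ there. Shifting the integral that defines $a_j$ to the appropriate line with $y=|j|/(2N)$ yields

$$
|a_j|\le mWe^{2Ny^2-2|j|y}=mWe^{-j^2/(2N)}.
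$$

Let $d=\lceil\sqrt{2N\log(2NHmW)}\rceil$. Deleting the terms with $|j|>d$ changes $h$ by at most $1/H$ for real $\theta$. Since $\cos2\theta=1-4p$, what remains is a polynomial of degree at most $d$ in $p$. It still satisfies (7), because $\Lambda\ge1$.

The last paragraph of Appendix A.4, with $d$ in place of $N$, gives $\Lambda^2\gtrsim\xi^2\sqrt H/d$. Finally, $d\lesssim\sqrt{N\log(SHW/\delta)}$. $\blacksquare$

## Appendix B: Further Discussion

**Lower-order terms do not evade the bound:** The proof of Theorem 2 works for every larger $m$, and all its instances have $SC^\star/n\le3/m$. It therefore constrains the leading term of a guarantee, whatever its burn-in cost. If $\omega(n)$ decays polynomially, with coefficients polynomial in the other parameters, the hard count table has polynomial size. Allowing powers of $\log n$ in $K$ then leaves the exponents unchanged.

**Relation to the implemented algorithm:** MICRO penalizes model samples but not real samples. A fixed share of model samples at each pair rescales $\beta_z$ and is covered. A share that changes with the learner's rollouts is not covered, and neither is generalization across pairs by neural networks. Disagreement among the members is allowed, provided that their mixture is the empirical model.

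**What the lower bounds assume:** A rule is not told $C^\star$ or a target accuracy. Beyond the counts, it sees the MDP only through the local empirical law and the value function. The bounds for $\mathsf P_N$ and $\mathsf U_N$ do not apply to methods that maintain a separate variance estimate, because those methods pool draws across backups. We have not treated lower bounds with random counts. For i.i.d. data, Theorem 1 applies conditionally on the counts.
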